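# The price of stability in time series prediction under the absolute loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the forecasting of a stationary time series by stable autoregressive filters, or by averages of such filters, under the absolute loss. For the quadratic loss the stability constraint is free. For the absolute loss we determine its cost, measured by the worst-case ratio between the risk of the best stable filter of order $n$ and that of the best unconstrained filter of order $k$. This ratio is of order $k$ when $k\le n<2k$. It equals $k^{\alpha/(2\alpha-2)+o(1)}$ when $n\sim\alpha k$ with $\alpha\ge2$, and it is of exact order $\sqrt k$ when $n$ is unlimited. Aggregation changes the answer: for averages of stable filters the ratio is still of order $k$ at $n=k$, but lies between 2 and 35 once $n\ge 3k/2+4$. All lower bounds hold within the class of Causal Bernoulli Shifts with bounded innovations.

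## 1 Introduction

Our aim is to measure what is lost when a real stationary time series is forecast, under the absolute loss, from stable autoregressive filters only.

An oracle inequality compares an aggregated predictor with the best element of a parameter set. For Causal Bernoulli Shifts (CBS), such inequalities were obtained by Alquier and Wintenberger [1] and by Sanchez-Perez [14], who also accounts for the Monte Carlo approximation of the Gibbs predictor. The procedure implemented in [14] combines the absolute loss with a prior carried by the stability domain. It is tested on Gaussian autoregressions, whose best filter is stable. For a general CBS this leaves a question: how good is an oracle that may only use stable filters?

Least squares prediction filters are stable [3], and those minimising an absolute error need not be. Knockaert [12] showed that their characteristic roots have modulus at most 2. Denoël and Solvay [5] and Giacobello et al. [9] proposed algorithms which enforce stability. We know of no earlier work that determines the resulting loss of risk. We obtain the following worst-case ratios, relative to the best unconstrained filter of order $k$.

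| Order $n$ of the stable filters | Best single filter | Best average |
|---|---|---|
| $n=k$ | $\asymp k$ | $\asymp k$ |
| $3k/2+4\le n<2k$ | $\asymp k$ | in $[2,35]$ |
| $n\sim\alpha k$, $\alpha\ge2$, $k\to\infty$ | $k^{\alpha/(2\alpha-2)+o(1)}$ | in $[2,35]$ |
| unlimited | $\asymp\sqrt k$ | in $[2,35]$ |

The order $\sqrt k$ also appears in Schäffer's problem on matrix inverses [15], which amounts to minimising the Wiener norm of an analytic function with prescribed zeros [10]. Its lower bounds come from duality [10, 13, 16]; see [11] for the asymptotic constant. Our functions have prescribed poles and must have *no* zeros, which is not a convex constraint. A linear dual bound would also apply to averages, and so could not exceed 35. We use an entropy argument instead.

Section 2 gives an example and the definitions. Sections 3 and 4 state the results for single filters and for averages. Section 5 applies them to the Gibbs predictor, and Section 6 discusses what remains open. The proofs are in Section 7.

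We write $\mathbb D$ for the open unit disc, $\mathbb T$ for the unit circle, $\nu$ for normalised arc length and $\|\cdot\|_q$ for the norm of $L^q(\nu)$. A function $f$ on $\mathbb T$ has Fourier coefficients $\hat f(j)$ and Wiener norm $\|f\|_W=\sum_{j\in\mathbb Z}|\hat f(j)|$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

## 2 Problem statement and main assumptions

We begin with an example. For $0<p\le1/2$, let $(\xi_t)$ be i.i.d. with
$$\mathbb P(\xi_t=1/p)=\mathbb P(\xi_t=-1/p)=p/2,\qquad \mathbb P(\xi_t=0)=1-p. \tag{2.1}$$
Take $1<\beta<2$ and $X_t=\beta^{-L}\sum_{j=0}^L\beta^j\xi_{t-j}$. This series consists of rare episodes of exponential growth, each ending in a collapse. Letting $p\to0$ and then $L\to\infty$,
$$\mathbb E|X_t-\theta X_{t-1}|\longrightarrow \frac{|\beta-\theta|}{\beta-1}+|\theta| .$$
The limit equals $\beta$ at $\theta=\beta$ and is at least 2 for $|\theta|\le1$. Stability can therefore cost a factor close to 2 at order one.

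In general we only assume the following.

**(S)** The process $X=(X_t)_{t\in\mathbb Z}$ is real, strictly stationary and integrable.

We identify the predictor $\sum_{j=1}^n\theta_jX_{t-j}$ with the filter $P(z)=1-\sum_{j=1}^n\theta_jz^j$. Its risk is
$$R(P)=\mathbb E\Big|X_t-\sum_{j=1}^n\theta_jX_{t-j}\Big| .$$
Let $\mathcal P_n$ be the set of real polynomials of degree at most $n$ with $P(0)=1$. Let $\mathcal S_n\subset\mathcal P_n$ consist of the *stable* ones, which have no zero in $\mathbb D$. This is the compact set $s_n(1)$ of [14]. Let $\mathcal A_n$ be its convex hull, and let $\mathcal S_\infty,\mathcal A_\infty$ be the unions over $n$. Forbidding zeros on $\mathbb T$ as well would change none of the infima below.

**Definition 1.** For $1\le k\le n\le\infty$, the *price of stability* $\Pi(k,n)$ is the least constant such that
$$\inf_{Q\in\mathcal S_n}R(Q)\le\Pi(k,n)\inf_{P\in\mathcal P_k}R(P)$$
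for every process satisfying (S). Replacing $\mathcal S_n$ by $\mathcal A_n$ defines $\Pi_{\rm ag}(k,n)\le\Pi(k,n)$.

Every lower bound in this paper remains valid if (S) is strengthened as follows.

**(MA)** The process is a finite moving average $X_t=\sum_{j=0}^La_j\xi_{t-j}$ with innovations of the form (2.1).

Such a process is a CBS with bounded innovations, so it meets Assumptions (M) and (I) of [14].

## 3 Prediction via a single stable filter

The first result shows how the price decreases when longer stable filters are allowed.

**Theorem 3.1.**

1. If $k\le n<2k$, then
$$1+\frac{2k}\pi\le\Pi(k,n)\le1+k .$$
2. If $k\to\infty$ and $n/k\to\alpha\in[2,\infty)$, then
$$\frac{\log\Pi(k,n)}{\log k}\longrightarrow\frac{\alpha}{2(\alpha-1)} .$$

The proof occupies Sections 7.2 and 7.3. The exponent tends to $1/2$ as $\alpha\to\infty$, and at that end we can give the exact order.

**Theorem 3.2.** There is an absolute constant $c>0$ such that, for all $k\ge1$,
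$$c\sqrt k\le\Pi(k,\infty)\le21\sqrt k .$$

The proof is in Section 7.4. The lower bound provides one moving average on which every stable filter, of any length, is worse than a filter of order $k$ by a factor $c\sqrt k$.

## 4 Prediction via aggregation

The set $\mathcal S_n$ is not convex for $n\ge3$, so an average of stable filters may be unstable. This brings nothing, in order of magnitude, at $n=k$. With a moderately larger order it removes all but a constant factor.

**Theorem 4.1.** For all $k\ge1$:

1. $1+2k/\pi\le\Pi_{\rm ag}(k,k)\le1+k$;
2. $2\le\Pi_{\rm ag}(k,n)\le35$ whenever $3k/2+4\le n\le\infty$.

The proof is in Section 7.5.

## 5 Applications to the Gibbs predictor

In [14, Section 5] the parameter set $\Theta_T$ is contained in $\mathcal S_{d_T}$, where $T$ is the sample size. Every state of the Metropolis–Hastings chain thus lies in $\mathcal S_{d_T}$. The Gibbs predictor and its Monte Carlo approximation are averages, so they lie in $\mathcal A_{d_T}$. The theorems give the following statements immediately.

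**Corollary 5.1.** Fix $k\ge1$ and $\varepsilon>0$, and write $R_k^*=\inf_{\mathcal P_k}R$. For each assertion below there is a process satisfying (MA) for which it holds, whatever the sample, the prior on the stability domain, the learning rate and the number of iterations.

1. If $d_T=k$, the Gibbs predictor and its approximation have risk at least $(1+2k/\pi-\varepsilon)R_k^*$.
2. For every choice of $d_T$, the oracle term $\inf_{\Theta_T}R$ and the risk of every state of the chain are at least $c\sqrt k\,R_k^*$.
3. For every choice of $d_T$, the Gibbs predictor and its approximation have risk at least $(2-\varepsilon)R_1^*$.

This does not contradict the oracle inequalities of [14]. It measures the gap between their benchmark and the best linear predictor.

## 6 Discussion

The loss described here is an approximation error, so neither more data nor more simulations reduce it. It comes from the support of the prior. The general inequality of [14] also allows parameter sets such as $\ell_1$-balls, which contain unstable filters.

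Two questions remain. We have not found the sharp constants in Theorems 3.1(1), 3.2 and 4.1. Also, Theorem 4.1(2) concerns the best average. We do not know whether the Gibbs weights, with $d_T\to\infty$, achieve a bounded ratio.

## 7 Technical proofs

### 7.1 Reduction to problems on the circle

All functions below have real Fourier coefficients unless stated otherwise. The triangle inequality and stationarity give the tool for upper bounds.

**Lemma 1.** If $Q=fP$ on $\mathbb T$, then $R(Q)\le\|f\|_WR(P)$.

For lower bounds, define $N_p(f)=\mathbb E|\sum_j\hat f(j)\xi_j|$ with $(\xi_j)$ as in (2.1). Note that $N_p(1)=1$.

**Lemma 2.** Let $\|f\|_W<\infty$.

1. We have $\sup_j|\hat f(j)|\le N_p(f)\le\|f\|_W$, and $N_p(f)\ge(1-p)^{2J}\sum_{|j|\le J}|\hat f(j)|$ for all $J\ge0$.
2. If $m\ge2$ and $N_{1/m}(f)\le\sqrt m$, then $\sum_j\min\{|\hat f(j)|,\sqrt m\,\hat f(j)^2\}\le C\sqrt m$.
3. Let $P\in\mathcal P_k$ have no zero on $\mathbb T$, and let $0<\eta<1$. There is a process satisfying (MA) such that $|R(Q)-N_p(Q/P)|\le\eta N_p(Q/P)$ for all filters $Q$.

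*Proof.* (1) By conditional Jensen, deleting coefficients does not increase $N_p$. Keep those with $|j|\le J$, and restrict the expectation to the event that exactly one of the corresponding $\xi_j$ is nonzero. Keeping a single coefficient gives the first inequality, and the upper bound is the triangle inequality.

(2) Let $Y=m^{-1}\sum_j\hat f(j)\xi_j$, so that $\mathbb E|Y|\le m^{-1/2}$. Its characteristic function is
$$\varphi(t)=\prod_j\big(1-m^{-1}(1-\cos(t\hat f(j)))\big),$$
with all factors in $[0,1]$. For $0\le t\le t_0=\sqrt m/2$ we have $1-\varphi(t)\le t\,\mathbb E|Y|\le1/2$, and hence
$$m^{-1}\sum_j(1-\cos(t\hat f(j)))\le-\log\varphi(t)\le2(1-\varphi(t)).$$
Integrate against $t^{-2}dt$ on $[0,t_0]$. The claim follows from $\int_0^\infty(1-\varphi)t^{-2}dt=\frac\pi2\mathbb E|Y|$ and $\int_0^{t_0}(1-\cos tx)t^{-2}dt\ge c\min\{|x|,t_0x^2\}$.

(3) Choose a partial sum $a$ of the Fourier series of $1/P$ with $\|aP-1\|_W\le\eta$. Put $X_t=\sum_j\hat a(j)\xi_{t-L-j}$, with $L$ large enough to make it causal. Then $R(Q)=N_p(aQ)$. Now use $aQ=Q/P+(aP-1)Q/P$ and $N_p(gf)\le\|g\|_WN_p(f)$. ∎

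Consequently, for every $P\in\mathcal P_k$ without zeros on $\mathbb T$,
$$\Pi(k,\infty)\ge\inf_{Q\in\mathcal S_\infty}N_p(Q/P),\qquad \Pi(k,n)\ge\inf_{Q\in\mathcal S_n}\|Q/P\|_W\quad(n<\infty). \tag{7.1}$$
For the second bound, Lemma 2(1) shows that $N_p\to\|\cdot\|_W$ as $p\to0$, uniformly on the unit sphere of any finite-dimensional space. Both bounds also hold for $\Pi_{\rm ag}$ and $\mathcal A_n$. All our lower bounds pass through (7.1), which uses only processes satisfying (MA).

Given $P\in\mathcal P_k$ and a conjugation-invariant collection of its zeros in $\mathbb D$, consider the Blaschke product
$$B(z)=\pm\prod_\lambda\frac{z-\lambda}{1-\bar\lambda z},\qquad b=B(0)\in(0,1].$$
The polynomial $bP/B$ belongs to $\mathcal P_k$ and has the selected zeros reflected across $\mathbb T$. It is stable if all zeros in $\mathbb D$ are selected, which we assume except in Section 7.5. We have $B(1/z)=1/B(z)$. On $\mathbb T$,
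$$|B'|=zB'/B=\sum_\lambda\kappa_\lambda,\qquad\kappa_\lambda(z)=\frac{1-|\lambda|^2}{|z-\lambda|^2}.$$
For a rational $F$ without poles on $\mathbb T$ we have $\sum_jj|\hat F(j)|^2=\int\bar F\,zF'\,d\nu$, and therefore
$$\sum_jj|\widehat{BF}(j)|^2=\sum_jj|\hat F(j)|^2+\int|B'||F|^2d\nu. \tag{7.2}$$
We also use Hardy's inequality [6]: if $F$ is analytic on $\overline{\mathbb D}$, possibly with complex coefficients, then $\sum_{j\ge0}|\hat F(j)|/(j+1)\le\pi\|F\|_1$.

### 7.2 Upper bounds in Theorem 3.1

**Part 1.** We first recall an argument of Boyd and Doyle [2]. The Hankel matrix $(\hat B(i+j+1))_{i,j\ge0}$ has norm at most 1 and rank at most $k$, so its trace norm is at most $k$. This bounds the absolute sum along its diagonal and along its first superdiagonal. Hence $\|B\|_W\le b+2k$.

Now put
$$Q=\frac{1+B}{1+b}\cdot\frac{bP}{B}=\frac b{1+b}\Big(P+\frac PB\Big).$$
This polynomial lies in $\mathcal S_k$, since $1+B$ has no zero in $\mathbb D$. Lemma 1 gives
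$$R(Q)\le\frac b{1+b}(1+b+2k)R(P)\le(1+k)R(P).$$

**Part 2.** It suffices to prove that, for $n\ge2$ and $N=n-k\geq 0$,
$$\Pi(k,n)^2\le C\,n\log n\,(N+2)^{k/(N+1)}. \tag{7.3}$$
For $S\in\mathcal S_N$, the filter $Q=SbP/B$ lies in $\mathcal S_n$. Set $S^*(z)=z^NS(1/z)$ and $F=S^*B$. Then $R(Q)\le\|F\|_WR(P)$.

Let $L=n^{12}$. By Cauchy–Schwarz and (7.2),
$$\Big(\sum_{j\le L}|\hat F(j)|\Big)^2\le C\log n\int|S|^2(n+|B'|)\,d\nu .$$
For the remaining coefficients write $B=B_1B_2$, where $B_2$ carries the set $\mathcal Z$ of zeros with $1-|\lambda|\le n^{-5}$. Then
$$F'=(S^*B_1)'B_2+S^*B_1B_2' ,$$
and the first term has $L^2$ norm at most $3n^6\|S\|_2$. Apply Cauchy–Schwarz to the first term and Hardy's inequality to the second:
$$\sum_{j>L}|\hat F(j)|\le3\|S\|_2+\pi\sum_{\lambda\in\mathcal Z}\int|S|\kappa_\lambda\,d\nu .$$
Put $\zeta_\lambda=\lambda/|\lambda|$. We have $\|S'\|_\infty\le n^{3/2}\|S\|_2$ and $\int|z-\zeta_\lambda|^2\kappa_\lambda\,d\nu=2(1-|\lambda|)$. Each integral in the last sum is thus at most $|S(\zeta_\lambda)|+\sqrt2\,n^{-1}\|S\|_2$. Altogether,
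$$\|F\|_W^2\le Cn\log n\int|S|^2d\sigma,\qquad \sigma=(1+|B'|/n)\,\nu+\sum_{\lambda\in\mathcal Z}\delta_{\zeta_\lambda}.$$

Choose for $S$ the least squares filter of order $N$ for the symmetric spectral measure $\sigma$. It is stable [3]. Let $\Gamma$ be the Toeplitz matrix of $\sigma$ of size $N+1$. Its determinant is the product of the nonincreasing mean square prediction errors of orders $0,\dots,N$. Hence $\int|S|^2d\sigma\le(\det\Gamma)^{1/(N+1)}$.

Split $\Gamma=\Gamma_1+\Gamma_2$ according to the two parts of $\sigma$. We have $\Gamma_1\succeq I$, and its diagonal entries are at most 2, so $\det\Gamma_1\le2^{N+1}$. The matrix $\Gamma_1^{-1/2}\Gamma_2\Gamma_1^{-1/2}$ has rank at most $k$ and trace at most $k(N+1)$. The arithmetic–geometric mean inequality gives $\det\Gamma\le2^{N+1}(N+2)^k$, which proves (7.3). ∎

### 7.3 Lower bounds in Theorem 3.1

We let the zeros of $P$ approach $\mathbb T$ at separated speeds. For small $t>0$, consider a conjugation-invariant family of distinct points $\lambda_i=(1-\epsilon_i)\zeta_i$, $1\le i\le k$, where $\zeta_i\in\mathbb T$ converges to some $\zeta_i^0$ as $t\to0$. Assume that:

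- (a) $\epsilon_i=t^{a_i}$, with positive exponents that coincide only for conjugate points;
- (b) $\epsilon_i=o(|\lambda_i-\lambda_l|)$ for $l\ne i$;
- (c) if $\lambda_i$ is not real, then $\epsilon_i=o(|1-\zeta_i^{2l}|)$ for every integer $l\ge1$.

Put $P_t=\prod_i(1-z/\lambda_i)$.

**Lemma 3.** Let $k\le n<\infty$, and let $Q_t\in\mathcal P_n$ satisfy $\|Q_t/P_t\|_W\le V$ for all small $t$. There exist $S\in\mathcal P_{n-k}$ and $\gamma_1,\dots,\gamma_k\in\mathbb C$ such that
$$\|S\|_W+\frac2\pi\sum_i|\gamma_i|\le V$$
and, along a sequence $t\to0$, locally uniformly in $w\in\mathbb C$,
$$w\,\frac{Q_t}{P_t}\big(\lambda_i(1+\epsilon_iw)\big)\longrightarrow S(\zeta_i^0)\,w-\gamma_i. \tag{7.4}$$

*Proof.* Write
$$Q_t/P_t=S_t+\sum_i\frac{\epsilon_i\gamma_{i,t}}{1-z/\lambda_i},\qquad\deg S_t\le n-k.$$
On $\mathbb T$ we have $(1-z/\lambda)^{-1}=-\sum_{j\ge1}\lambda^jz^{-j}$. Hence $\|Q_t/P_t\|_W=\|S_t\|_W+M_t(\gamma_t)$, where
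$$M_t(\gamma)=\sum_{j\ge1}\Big|\sum_i\epsilon_i\gamma_i\lambda_i^j\Big|\le\sum_i|\gamma_i| .$$

Fix a conjugation-symmetric vector $\gamma$. The weights $\epsilon_i|\lambda_i|^j$ have mass $O(\eta)$ outside the range $\eta/\epsilon_i\le j\le1/(\eta\epsilon_i)$. By (a), these ranges are eventually disjoint for nonconjugate points, so the contributions to $M_t$ add in the limit. A real point contributes $|\gamma_i|$. A conjugate pair contributes the limit of
$$2|\gamma_i|\sum_{j\ge1}\epsilon_i(1-\epsilon_i)^j|\cos(j\arg\zeta_i+\arg\gamma_i)| .$$
This limit is $\frac4\pi|\gamma_i|$: expand $|\cos|$ in its absolutely convergent Fourier series, and use (c) to discard the nonconstant terms.

The seminorms $M_t$ therefore converge to a norm that dominates $\frac2\pi\sum_i|\gamma_i|$. They are uniformly Lipschitz, so the convergence is uniform on the unit sphere. It follows that $S_t$ and $\gamma_t$ are bounded, and we take limits along a sequence. Evaluation at 0 gives $S(0)=1$, and (b) gives (7.4). ∎

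**Lemma 4.** Let $Z\subset\mathbb T$ be conjugation-invariant with $k$ elements, and let $k\le n<\infty$. Then
$$\Pi(k,n)\ge\min_{S\in\mathcal P_{n-k}}\Big\{\|S\|_W+\frac2\pi\sum_{\zeta\in Z}|S(\zeta)|\Big\}.$$

*Proof.* The minimum may be restricted to $\|S\|_W\le1+k$, so it is continuous in the points of $Z$. We may thus assume that the nonreal points of $Z$ are not roots of unity. Take the $\zeta_i$ to be the points of $Z$, with any exponents satisfying (a). Then (b) and (c) hold.

For $V>\Pi(k,n)$, (7.1) provides stable filters $Q_t$ to which Lemma 3 applies. The left side of (7.4) has no zero for $|w|<1$, since then $\lambda_i(1+\epsilon_iw)\in\mathbb D$. By Hurwitz's theorem, the limit is either zero-free in $\mathbb D$ or identically zero. In both cases $|\gamma_i|\ge|S(\zeta_i)|$. ∎

**Part 1.** Take for $Z$ the $k$-th roots of unity. If $n-k<k$, every $S\in\mathcal P_{n-k}$ satisfies $\sum_{\zeta\in Z}S(\zeta)=k$ and $\|S\|_W\ge1$. Lemma 4 gives the bound.

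**Part 2.** We combine a dense arc with a sparse random set. The use of random points to make power sums small goes back to Bourgain's argument in [10].

Put $N=n-k$ and fix $0<\delta<\delta'<1/(\alpha-1)$. Constants may now depend on these parameters. Let $E$ be the symmetric arc around 1 with $\nu(E)=\delta'$. Choose a real-valued trigonometric polynomial $v\le\mathbf 1_E$ with mean $\delta$, and a polynomial $\psi$ with $\psi(0)=0$ and $\operatorname{Re}\psi=v-\delta$ on $\mathbb T$. The entire function $\phi=\exp(\frac12\psi\log k)$ satisfies
$$\phi(0)=1,\qquad|\phi|\le k^{(1-\delta)/2}\ \text{on }\mathbb T,\qquad|\phi|\le k^{-\delta/2}\ \text{on }\mathbb T\setminus E .$$
Cauchy's estimate on $|z|=2$ gives $|\hat\phi(j)|\le k^C2^{-j}$.

Let $M$ be an odd integer with $\sqrt k\le M-N\le\sqrt k+2$, and let $\Omega$ be the set of $M$-th roots of unity. For $0\le j\le N$,
$$\frac1M\sum_{\omega\in\Omega}\phi(\omega)\omega^j=\mathbf 1_{j=0}+O(k^C2^{-\sqrt k}).$$
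Keep all points of $\Omega\cap E$, with weights $w_\omega=\phi(\omega)/M$. Keep each other point independently with probability $1/\log k$, with weight $w_\omega=\phi(\omega)\log k/M$.

By Hoeffding's inequality and a union bound, with probability tending to one, only $o(k)$ points outside $E$ are kept and
$$\max_\omega|w_\omega|\le\beta,\qquad\max_{0\le j\le N}\Big|\sum_{\omega\text{ kept}}w_\omega\omega^j-\mathbf 1_{j=0}\Big|\le\beta,\qquad\beta=Ck^{-(1+\delta)/2}(\log k)^{3/2}.$$
Moreover $|\Omega\cap E|\le\delta'M+1\le(1-c)k$. For large $k$ we can therefore enlarge the kept set to a conjugation-invariant set $Z$ with exactly $k$ elements, using $-1\notin\Omega$ to adjust the parity.

Every $S\in\mathcal P_N$ then satisfies $1\le\beta\|S\|_W+\beta\sum_{\zeta\in Z}|S(\zeta)|$. Lemma 4 gives $\Pi(k,n)\ge2/(\pi\beta)$. Letting $\delta\uparrow1/(\alpha-1)$ completes the proof of Theorem 3.1. ∎

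### 7.4 Proof of Theorem 3.2

**Upper bound.** As in the upper estimates for Schäffer's problem [16], we contract the zeros of $B$ by a factor $r=k/(k+1)$. Put
$$\Phi(z)=\prod_\lambda\frac{1-\bar\lambda z}{1-r\bar\lambda z},\qquad f=\frac{b\,\Phi^2}{B}.$$
On $\mathbb T$ we have the identity
$$|1-r\bar\lambda z|^2=r|z-\lambda|^2(1+x_\lambda),\qquad x_\lambda=\frac{1-r|\lambda|^2}{k|z-\lambda|^2}.$$
With $x=\sum_\lambda x_\lambda$, this gives
$$|\Phi|^2\le\frac{r^{-k}}{1+x}\le\frac e{1+x},\qquad|B'|\le kx,\qquad\Big|\frac{\Phi'}{\Phi}\Big|\le\sum_\lambda\frac{1-r}{\sqrt r\,|z-\lambda|^2}\le\sqrt2\,kx .$$
Hence $|f|\le e$ and $|f'|\le4ek$ on $\mathbb T$. Splitting the Fourier series at $|j|=k$,
$$\|f\|_W\le\sqrt{2k+1}\,\|f\|_2+\sqrt{2/k}\,\|f'\|_2\le21\sqrt k .$$
The function $\Phi^2$ is analytic and zero-free on $\overline{\mathbb D}$. Its Taylor polynomials are therefore eventually stable, and they converge to it in Wiener norm. Multiplying them by $bP/B$ and applying Lemma 1 proves the upper bound.

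**Lower bound.** We choose the zeros of $P$ at random. If stable filters always had small risk, many different configurations of zeros would lead to nearly the same quotient $Q/P$. We show that this is incompatible with the absence of zeros of $Q$.

For $k<8$ the claim follows from Theorem 4.1(2), whose proof is independent. So let $m=\lfloor k/2\rfloor\ge4$. Cut the annulus $1-2/m<|z|<1-1/m$ into $2m$ congruent cells by the rays of argument $\pi j/m$. Let $D_1,\dots,D_m$ be the cells in the upper half-plane.

Let $\Lambda=(\lambda_1,\dots,\lambda_m)$ have independent coordinates, with $\lambda_i$ uniform in $D_i$. Let $P\in\mathcal P_k$ have exactly the zeros $\lambda_i,\bar\lambda_i$, and let $B$ be its Blaschke product.

Each cell contains one zero. The distance between two cells separated by $l\geq1$ others is at least $cl/m$. For $w,\lambda$ in the annulus,
$$\Big|\frac{1-\bar\lambda w}{w-\lambda}\Big|^2=1+\frac{(1-|\lambda|^2)(1-|w|^2)}{|w-\lambda|^2}\le1+\frac{16}{m^2|w-\lambda|^2}.$$
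These facts, the formula $|B'|=\sum\kappa_\lambda$ on $\mathbb T$ and the maximum principle give, for every $\tau\ge1$:

- (B1) $b\ge b_0$ for an absolute constant $b_0>0$, and $|B'|\le Cm$ on $\overline{\mathbb D}$;
- (B2) $|B(w)|\ge c\tau^{-3}$ if $w$ lies in the annulus, at distance at least $1/(m\tau)$ from all zeros;
- (B3) $|B'(\lambda_i)|\ge cm\tau^{-2}$ if $\operatorname{dist}(\lambda_i,\partial D_i)\ge1/(m\tau)$.

Fix $V>\Pi(k,\infty)$. We must show that $V\ge c\sqrt m$, so we may assume $V\le b_0\sqrt m$. By (7.1), each $\Lambda$ admits a stable $Q$ with $N_{1/m}(Q/P)<V$. We select it measurably, as the first suitable element of a countable set that is dense in every $\mathcal S_n$. Define
$$f=\frac{\sqrt m}{V}\,\frac QP,\qquad h=Bf,\qquad u=\log|h| .$$
The function $h$ is analytic on $\overline{\mathbb D}$ and zero-free in $\mathbb D$. So $u$ is harmonic, and $u(0)\ge\log(b_0\sqrt m/V)\ge0$. By Lemma 2(2),
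$$\sum_j\min\{|\hat f(j)|,\sqrt m\,\hat f(j)^2\}\le C\sqrt m. \tag{7.5}$$

Let $U$ be uniform on $\bigcup_iD_i$ and independent of $\Lambda$. Put $G=\mathbb E\,u^+(U)$. This is finite, because $\|h\|_2=\|f\|_2\le C\sqrt m$. By symmetry and the mean value property, $\mathbb E[u(U)\mid\Lambda]=u(0)\ge0$. Hence
$$\mathbb E|u(U)|\le2G,\qquad\log(b_0\sqrt m/V)\le G. \tag{7.6}$$
It remains to bound $G$ by an absolute constant. Fix $\tau\ge1$ and put $\rho=1-1/(2m)$.

*Step 1: a short code for $f$.* We use a standard rounding argument for $\ell_1$-balls. Let $s=\tau^2/\sqrt m$, and let $Y_j$ be the integer obtained by rounding $\rho^{|j|}\hat f(j)/s$ towards zero. The error $|\rho^{|j|}\hat f(j)-sY_j|$ is at most $\min\{|\hat f(j)|,s\}$. Its square is thus at most $s\min\{|\hat f(j)|,\sqrt m\,\hat f(j)^2\}$. Also, $Y_j\ne0$ implies $|\hat f(j)|\ge m^{-1/2}$. So (7.5) gives
$$\sum_j\big(\rho^{|j|}\hat f(j)-sY_j\big)^2\le C\tau^2,\qquad\sum_j\rho^{-|j|}|Y_j|\le\frac{Cm}{\tau^2}. \tag{7.7}$$
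Since $\rho^{-|j|}\ge1+|j|/(2m)$, the number of integer sequences satisfying the second inequality is at most
$$e^{Cm/\tau}\prod_{j\in\mathbb Z}\sum_{y\in\mathbb Z}e^{-\tau\rho^{-|j|}|y|}\le\exp\Big(\frac{Cm}\tau+4e^{-\tau}\sum_{j\in\mathbb Z}e^{-|j|/(2m)}\Big)\le e^{C'm/\tau}.$$
The entropy of $Y=(Y_j)$ is therefore at most $Cm/\tau$.

*Step 2: resampling.* Let $\tilde\Lambda$ be a conditionally independent copy of $\Lambda$ given $Y$, and mark the associated objects with a tilde. Let $I$ be uniform on $\{1,\dots,m\}$ and independent of both. Put $w=\tilde\lambda_I$.

Write $\mathcal I$ for mutual information and $H$ for entropy. The coordinates of $\tilde\Lambda$ are independent, so superadditivity and data processing [4] give
$$\sum_i\mathcal I(\tilde\lambda_i;\Lambda)\le\mathcal I(\tilde\Lambda;\Lambda)\le H(Y)\le Cm/\tau .$$
By Pinsker's inequality and concavity of the square root,
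$$\big\|\operatorname{Law}(\Lambda,w)-\operatorname{Law}(\Lambda,U)\big\|_{TV}\le C\tau^{-1/2}. \tag{7.8}$$

*Step 3: comparing the two functions inside the disc.* Put $\Theta=B\tilde B$ and
$$\Delta=\Theta(f-\tilde f)=h\tilde B-\tilde hB .$$
Decompose $f-\tilde f=g+v$, where $g$ is a polynomial and $v$ has only negative frequencies. The two configurations have the same code, so (7.7) gives
$$\|g(\rho\,\cdot)\|_2^2+\sum_{j\ge1}\rho^{2j}|\hat v(-j)|^2\le C\tau^2 .$$
The function $\Theta v=\Delta-\Theta g$ is analytic on $\overline{\mathbb D}$. Hence (7.2) and (B1) imply $\sum_{j\ge1}j|\hat v(-j)|^2\le Cm\|v\|_2^2$. By Jensen's inequality,
$$\sum_{j\ge1}\rho^{2j}|\hat v(-j)|^2\ge\rho^{2Cm}\|v\|_2^2\ge c\|v\|_2^2 .$$
Thus $\|\Theta v\|_2=\|v\|_2\le C\tau$. It follows that the $L^2$ mean of $\Delta$ is at most $C\tau$ on every centred circle of radius at most $\rho$.

Apply the sub-mean value inequality and Cauchy's estimate on the $1/(2m)$-neighbourhoods of the cells. These have bounded overlap and lie in an annulus of area $O(1/m)$ within $|z|\le\rho$. We obtain
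$$\frac1m\sum_{i=1}^m\sup_{D_i}\big(|\Delta|^2+m^{-2}|\Delta'|^2\big)\le C\tau^2. \tag{7.9}$$

*Step 4: using the absence of zeros.* Outside an event of probability $C\tau^{-1/2}$, the following four statements hold.

1. $|\Delta(w)|+|\Delta'(w)|/m\le\tau^2$, by (7.9) and Markov's inequality.
2. $\operatorname{dist}(w,\partial D_I)\ge1/(m\tau)$, because $w$ is uniform on $D_I$ given $I$.
3. $|w-\lambda_I|\ge1/(m\tau)$, by (7.8).
4. The mean of $|\tilde u|$ over $D_I$ is at most $\tau(1+G)$, by (7.6) and Markov's inequality.

When they hold, (B1)–(B3) give $|B'(w)/B(w)|\le Cm\tau^3$ and $|\tilde B'(w)|\ge cm\tau^{-2}$. The interior gradient estimate for the harmonic function $\tilde u$ gives
$$\Big|\frac{\tilde h'(w)}{\tilde h(w)}\Big|=|\nabla\tilde u(w)|\le C(m\tau)^3\iint_{D_I}|\tilde u|\le Cm\tau^4(1+G).$$
Since $\tilde B(w)=0$, differentiating $\Delta$ yields
$$h(w)\tilde B'(w)=\Delta'(w)-\Delta(w)\Big(\frac{\tilde h'(w)}{\tilde h(w)}+\frac{B'(w)}{B(w)}\Big).$$
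Therefore $|h(w)|\le C\tau^8(1+G)$. Using (7.8) once more,
$$\mathbb P\big(u(U)>\log(1+G)+C+8\log\tau\big)\le C\tau^{-1/2}\qquad\text{for all }\tau\ge1 .$$
Integrating this tail bound gives $G\le\log(1+G)+C$, and so $G\le C$. By (7.6), $V\ge c\sqrt m$. ∎

### 7.5 Proof of Theorem 4.1

Fam and Meditch [8] identified $\mathcal A_n$ as the simplex with vertices $(1-z)^j(1+z)^{n-j}$. We use this description, and verify the parts we need.

**Part 1.** The upper bound follows from Theorem 3.1. For the lower bound, associate with $Q=\prod_{i=1}^k(1-\mu_iz)$ the polynomial
$$Q^\sharp(x)=(1+x)^kQ\Big(\frac{1-x}{1+x}\Big)=\prod_i\big((1-\mu_i)+(1+\mu_i)x\big).$$
A conjugate pair $\mu,\bar\mu$ contributes the factor
$$|1-\mu|^2+2(1-|\mu|^2)x+|1+\mu|^2x^2 .$$
So $Q^\sharp$ has nonnegative coefficients when $Q$ is stable. By linearity, the same holds for all $Q\in\mathcal A_k$.

Let $m=\lfloor k/2\rfloor$. Apply Lemma 3 with $n=k$ to the points $(1-t^{l+1})e^{\pm it^l}$, $1\le l\le m$, together with $-(1-t)$ if $k$ is odd. Conditions (a)–(c) hold. For $V>\Pi_{\rm ag}(k,k)$, (7.1) lets us take $Q_t\in\mathcal A_k$, and necessarily $S=1$.

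By (7.4) and Hurwitz's theorem, $Q_t$ has a zero at $\lambda_i(1+\epsilon_i(\gamma_i+o(1)))$ for each $i$. These points are distinct by (b), so they are all its zeros. Index the conjugate pairs by $l$ and the real point by 0. Then $Q_t^\sharp$ is the product of the factors
$$(1+o(1))t^{2l}+4t^{l+1}(\operatorname{Re}\gamma_l-1+o(1))\,x+(4+o(1))x^2,\qquad1\le l\le m,$$
and, for odd $k$, of the factor $2+o(1)+t(\gamma_0-1+o(1))x$.

Consider the coefficient of $x^{2(m-l)+1}$. Each term in it takes a power $x^{2-e_j}$ from the $j$-th quadratic factor, with $e_j\in\{0,1,2\}$.

- If the term does not use the $x$-term of the linear factor, then $\sum_je_j=2l-1$. Some $e_j$ equals 1, so the term is $O(t^{1+\sum_jje_j})$. The sum $\sum_jje_j$ has minimum $l^2$, reached only at $e_1=\dots=e_{l-1}=2$, $e_l=1$.
- Otherwise $\sum_je_j=2l$, and the term is $O(t^{1+l(l+1)})$.

The coefficient is therefore $c_lt^{l^2+1}(\operatorname{Re}\gamma_l-1+o(1))$ with $c_l>0$. This forces $\operatorname{Re}\gamma_l\ge1$. For odd $k$, the leading coefficient similarly forces $\gamma_0\ge1$. Lemma 3 now gives $V\ge1+2k/\pi$.

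**Part 2, upper bound.** The discs $H_\pm=\{\lambda:|\lambda\mp1/3|<2/3\}$ cover $(-1,1)$. Let $B$ contain only those zeros of $P$ that lie in $H_+\cup H_-$, and put
$$Q=(1-z^2)^2\,bP/B .$$
The remaining zeros in $\mathbb D$ are nonreal. They come in factors $q=(1-\mu z)(1-\bar\mu z)$ with $1/\mu\notin H_+\cup H_-$, which means $|1\pm\mu|\le2$. Each such $q$ lies in $\mathcal A_3$, by the identity
$$\begin{aligned}8q={}&|1-\mu|^2(1+z)^3+(4-|1+\mu|^2)(1+z)^2(1-z)\\&+(4-|1-\mu|^2)(1+z)(1-z)^2+|1+\mu|^2(1-z)^3 .\end{aligned}$$
This is an elementary case of the link between zeros and representations with positive coefficients studied in [7]. Since $\mathcal A_i\mathcal A_j\subset\mathcal A_{i+j}$, we get $Q\in\mathcal A_n$ for $n\ge3k/2+4$.

Put $F=(1-z^2)^2B$. By Lemma 1, $R(Q)\le b\|F\|_WR(P)$. For $\lambda\in H_+$ we have $|1-\lambda|^2\le2(1-|\lambda|^2)$, and hence
$$\int|1-z^2|^2\kappa_\lambda\,d\nu\le4\int|1-z|^2\kappa_\lambda\,d\nu=4\big(|1-\lambda|^2+1-|\lambda|^2\big)\le24\log\frac1{|\lambda|}.$$
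The same bound holds on $H_-$ by symmetry. As $\|1-z^2\|_1=4/\pi$, we obtain $\|F'\|_1\le16/\pi+24\log(1/b)$. Hardy's inequality then gives
$$b\|F\|_W\le b\big(17+24\pi\log(1/b)\big)\le24\pi\,e^{-1+17/(24\pi)}<35 .$$

**Part 2, lower bound.** It suffices to treat $n=\infty$. Take $0<\lambda<x<1$ and $P=1-z/\lambda$. Every $Q\in\mathcal A_\infty$ is positive on $(-1,1)$. Write
$$f=Q/P=S+\frac{a}{1-z/\lambda},$$
with $S$ a polynomial and $a=Q(\lambda)>0$. Then $\hat f(-j)=-a\lambda^j$ for $j\ge1$. Since $f(0)=1$ and $f(x)<0$,
$$2\le2f(0)-f(x)\le\sum_{j\ge0}|\hat f(j)|x^j+a\Big(2+\frac\lambda{x-\lambda}\Big).$$
Given $\eta>0$, choose $\lambda$ close to 1, then $x$ close to 1, and then $J$ large, so that
$$2+\frac{\lambda}{x-\lambda}\le(1+\eta)\sum_{j=1}^J\lambda^j,\qquad\sum_{j>J}x^j\le\eta .$$
Lemma 2(1) gives, uniformly over $Q\in\mathcal A_\infty$,
$$2\le(1+\eta)\sum_{|j|\le J}|\hat f(j)|+\eta\sup_j|\hat f(j)|\le\big((1+\eta)(1-p)^{-2J}+\eta\big)N_p(f).$$
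Apply (7.1), and let $p\to0$ and then $\eta\to0$. ∎

## References

[1] P. Alquier and O. Wintenberger. Model selection for weakly dependent time series forecasting. *Bernoulli* 18 (2012), 883–913.

[2] S. Boyd and J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems Control Lett.* 9 (1987), 1–6.

[3] P. J. Brockwell and R. A. Davis. *Time Series: Theory and Methods*, 2nd ed. Springer, 1991.

[4] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[5] E. Denoël and J.-P. Solvay. Linear prediction of speech with a least absolute error criterion. *IEEE Trans. Acoust. Speech Signal Process.* 33 (1985), 1397–1403.

[6] P. L. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.

[7] T. Erdélyi and J. Szabados. On polynomials with positive coefficients. *J. Approx. Theory* 54 (1988), 107–122.

[8] A. T. Fam and J. S. Meditch. A canonical parameter space for linear systems design. *IEEE Trans. Automat. Control* 23 (1978), 454–458.

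[9] D. Giacobello, M. G. Christensen, T. L. Jensen, M. N. Murthi, S. H. Jensen and M. Moonen. Stable 1-norm error minimization based linear predictors for speech modeling. *IEEE/ACM Trans. Audio Speech Lang. Process.* 22 (2014), 912–922.

[10] E. Gluskin, M. Meyer and A. Pajor. Zeros of analytic functions and norms of inverse matrices. *Israel J. Math.* 87 (1994), 225–242.

[11] S. Houache, O. Szehr and R. Zarouf. Schäffer's matrix inequality: the exact asymptotic constant. arXiv:2608.20217, 2026.

[12] L. Knockaert. Stability of linear predictors and numerical range of shift operators in normed spaces. *IEEE Trans. Inform. Theory* 38 (1992), 1483–1486.

[13] H. Queffélec. Sur un théorème de Gluskin–Meyer–Pajor. *C. R. Acad. Sci. Paris Sér. I* 317 (1993), 155–158.

[14] A. Sanchez-Perez. Time series prediction via aggregation: an oracle bound including numerical cost. arXiv:1311.4500, 2013.

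[15] J. J. Schäffer. Norms and determinants of linear mappings. *Math. Z.* 118 (1970), 331–339.

[16] O. Szehr and R. Zarouf. A constructive approach to Schäffer's conjecture. arXiv:1705.10704, 2017.
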